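\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,dsfont,enumitem,longtable}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathds 1}
\newcommand{\Lines}{\mathcal C}
\newcommand{\Wiener}{\mathcal W}
\newcommand{\GL}{\mathsf P}
\newcommand{\ML}{\mathsf M}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proj}{\pi_{\theta^\perp}}

\begin{document}
\title{A sharp threshold for tracking a diffusing cell\\ in dynamic PET with dominant scatter}
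\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic positron emission tomography (PET) reconstructions with optimal transport regularization are known to converge when count rate and resolution grow at a fixed scatter fraction. We determine how much scatter any reconstruction can tolerate, for a single Brownian cell with known variance parameter $\sigma^2$ in a spherical scanner of radius $R$ with homogeneous scatter. If $a$ and $b$ are the rates of true and scattered coincidences, the answer depends only on $\Theta=2a^2R^2/(b\sigma^2)$ and changes at a universal constant $\Theta_c$ with $1\le\Theta_c<1.015$. For $\Theta\le\Theta_c$ neither consistent detection nor consistent reconstruction is possible, at any resolution. For every fixed $\Theta>\Theta_c$, a Benamou--Brenier regularized functional with a non-explicit data term recovers the trajectory with mean squared error of order $\sigma^2/a$ plus the squared resolution, and the order $\sigma^2/a$ cannot be improved. The lower bound on $\Theta_c$ comes from Hardy's inequality. The upper bound rests on a fractional moment inequality for the stochastic heat equation with covariance $|x|^{-2}$. Whether $\Theta_c=1$ remains open.
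\end{abstract}

\section{Introduction}
Positron emission tomography (PET) can be used to follow a single radioactively labelled cell \cite{LKP}. Each registered photon pair, called a coincidence, yields a line. The lines of true coincidences pass close to the cell. The lines of scattered coincidences are modelled as unrelated to its position, and the scanner does not report which kind it has seen.

Since the cell moves, one cannot simply wait until the true lines stand out. The reconstruction method of \cite{SSW,MSW} therefore links different times by the Benamou--Brenier energy, which for a moving point mass $\rho_t=\delta_{\gamma_t}$ equals
\begin{equation}\label{eq:BB}
S(\gamma)=\int_0^T|\dot\gamma_t|^2\dd t .
\end{equation}
Mauritz and Wirth \cite{MW} proved that, for suitable parameters, this method recovers the ground truth as radioactivity and resolution grow. They keep the fraction of scattered coincidences fixed and name convergence rates as the next problem. For a weakly labelled cell there is a more basic question. How strong must the cell be, relative to the scatter, for any method to converge, and can better detectors make up for a lack of activity?

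We answer this question, including the rate, for one cell in a spherical scanner of radius $R$. The cell performs Brownian motion, which is the prior with formal density $\exp(-S(\gamma)/(2\sigma^2))$. Let $a$ and $b$ be the rates of true and scattered coincidences. The cell stays in a ball of radius $r$ for a time of order $r^2/\sigma^2$. During this time the ball is crossed by about $ar^2/\sigma^2$ true lines and $br^4/(R^2\sigma^2)$ scattered ones. The squared signal-to-noise ratio is thus of order
\begin{equation}\label{eq:Theta}
\Theta=\frac{2a^2R^2}{b\,\sigma^2}
\end{equation}
on every scale $r$. Our main result, Theorem~\ref{thm:main}, states that $\Theta$ alone decides the problem, with a universal critical value
\[
1\le\Theta_c<1.015 .
\]
If $\Theta\le\Theta_c$, the mean squared error of every reconstruction exceeds a positive constant, regardless of count rate, positron range and detector size. If $\Theta\ge\Theta_0>\Theta_c$, it can be made as small as
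\[
C\left(\sigma^2/a+\varepsilon^2+h^2+\sigma^2\Delta T\right).
\]
Here $\varepsilon$ is the positron range, $h$ the detector size and $\Delta T$ the length of the time bins, while $C$ depends on $\Theta_0$, the prior and the geometry. The term $\sigma^2/a$ is unavoidable however small the scatter is. Thus, at sufficient resolution, the optimal error jumps from order one directly to its scatter-free order. The jump occurs at the activity $a=\sqrt{\Theta_c}\,\sigma\sqrt{b/2}/R$, which our bounds determine to within $0.75\%$.

The detection of small static sources among random lines is studied in \cite{ADHKK}, and that of hidden paths in graphs in \cite{ACHZ}. The link between Bayesian tracking and directed polymers is exploited in \cite{KL,MN}, by methods of statistical physics and by simulation. In PET, the X-ray transform gives the polymer environment the covariance $\kappa^2|x|^{-2}$ with $4\kappa^2=\Theta$. This is the borderline between the two regimes treated in \cite{Lacoin}. The associated stochastic heat equation was constructed by Mueller and Tribe \cite{MT} in the range of finite second moments, which in three dimensions is $\kappa<1/2$; see \cite{DHL} for logarithmically small $\kappa$. For directed polymers, second moments do not in general locate the phase transition \cite[Thm.\,B]{JL}. Our main technical task is to show that here they do so up to $1.5\%$.

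\subsection{Contributions of the article}
The argument is divided as follows.
\begin{itemize}
\item Section~\ref{sec:model} expresses the forward model of \cite{SSW,MW} in line coordinates.

\item Section~\ref{sec:gauss} introduces a scale-invariant Gaussian limit experiment, in which the cell is either hidden or visible. This dichotomy is a zero--one law of the kind familiar from Gaussian multiplicative chaos \cite{Kahane,Shamov}. An interpolation argument then shows that a cell hidden in the limit experiment is also hidden in the Poisson data, without any condition on positron range or detectors.

\item Section~\ref{sec:critical} locates the transition. The lower bound is the second moment criterion of \cite{MT}. For the upper bound we estimate moments of order $p\in(1,2]$ from below, using an auxiliary log-correlated field. The estimate is a reversed, fractional counterpart of the many-particle Hardy inequalities in \cite{HOLT}. We combine it with a count of exceptional spacetime sites, an idea taken from Junk \cite{Junk}.

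\item Section~\ref{sec:reconstruction} reconstructs a visible cell. The functional keeps the regularization \eqref{eq:BB}, but its data term is a sum of local tests. The error is bounded by a Peierls argument.

\item Section~\ref{sec:main} settles the critical point, proves that the order $\sigma^2/a$ is optimal, and states the main theorem with its limitations.
\end{itemize}

\subsection{Preliminaries and notation}
The scanner is the closed ball $\mathcal D\subset\R^3$ of radius $R$ around the origin. The cell stays in a compact convex set $D\subset\mathcal D$ with nonempty interior and $\dist(D,\partial\mathcal D)\ge\delta>0$. These sets, the duration $T$ and $\sigma>0$ are fixed and known. The time change $t\mapsto\sigma^2t$ preserves $\Theta$, so we take $\sigma=1$ in Sections~\ref{sec:model}--\ref{sec:reconstruction}.

Let $\Wiener$ be the $\sigma$-finite law on $C([0,T];\R^3)$ of $x+\sigma\bm B_t$, where $\bm B$ is standard Brownian motion and $x$ is distributed according to Lebesgue measure. A \emph{prior} is a probability measure $\Pi\ll\Wiener$. It is \emph{admissible} if it is concentrated on paths in $D$ and $\mathrm d\Pi/\mathrm d\Wiener\in\mathrm L^2(\Wiener)$. The basic example is Brownian motion started uniformly in $D$ and conditioned to stay there. By Girsanov's theorem one may add any bounded drift before conditioning.

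We use two classical facts. The first is Hardy's inequality $\int f^2|x|^{-2}\dd x\le4\int|\nabla f|^2\dd x$ for $f\in H^1(\R^3)$. The second is that a Gaussian measure is quasi-invariant and ergodic under any dense subgroup of its Cameron--Martin shifts \cite[Chp.\,2]{Bogachev}.

The letters $c,C$ denote positive constants that may vary between occurrences, and $x\lesssim y$ means $x\le Cy$. We write $\|\mu\|$ for the mass of a measure, $\mu(\varphi)$ for $\int\varphi\dd\mu$, and $\|Z\|_p$ for the $\mathrm L^p$-norm of a random variable. Recurring symbols are listed below.

\begin{longtable}{@{}lp{12.6cm}}
$\Lines$, $\Lines_R$ & Oriented lines $(\theta,s)$ with $\theta\in S^2$, $s\in\theta^\perp$, and those with $|s|<R$.\\
$\mathrm d\theta$, $\nu$ & Uniform probability measure on $S^2$, and the measure $\mathrm dt\,\mathrm d\theta\,\mathrm ds$.\\
$P$ & X-ray transform, $Pf(\theta,s)=\int_\R f(s+r\theta)\dd r$.\\
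$\proj$ & Orthogonal projection onto $\theta^\perp$.\\
$U$ & The unit cube $[0,1)^3$.\\
$\Wiener_D$ & Law of Brownian motion started uniformly in $D$, without conditioning.\\
$\mathbb W_2$ & Wasserstein-2 distance.
\end{longtable}

\section{PET forward operator}\label{sec:model}
We use the model of \cite[Sec.\,4]{MW} with ground truth $\rho^\dagger_t=\delta_{\gamma_t}$. True coincidences occur at Poisson rate $a>0$. One occurring at time $t$ originates at $\gamma_t+z$, where $z$ has the density $G$, and is detected where a line of uniformly random direction through this point meets $\partial\mathcal D$. The positron range kernel $G$ is a bounded probability density supported in $\{|z|\le\varepsilon\}$ with $\varepsilon\le\delta/2$. Scattered coincidences occur independently at rate $b>0$ and are uniform on $\partial\mathcal D\times\partial\mathcal D$. In the notation of \cite{MW}, $a=qp^{\mathrm d}$ and $b=qp^{\mathrm s}$.

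The interval $[0,T]$ is divided into bins of length at most $\Delta T$, and $\partial\mathcal D$ into detectors of diameter at most $h$. Only the bin and the detector pair of each coincidence are recorded. The values $\Delta T=0$ and $h=0$ stand for exact recording. We call a choice of $a$, $b$, $G$, bins and detectors a \emph{setting}. A \emph{reconstruction} is a measurable family $(\hat\rho_t)_{t\in[0,T]}$ of probability measures on $\R^3$ computed from the setting and the recorded data, possibly with independent randomization. The law of the recorded data is $\ML^\Pi$ if $\gamma$ is drawn from $\Pi$, and $\ML^0$ if there is only scatter.

We identify a pair of points on $\partial\mathcal D$, in random order, with the oriented line through them.

\begin{lemma}[Line coordinates]\label{lem:lines}
Given $\gamma$, the coincidences form a Poisson point process $\bm E$ on $[0,T]\times\Lines_R$ whose intensity has the $\nu$-density
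\begin{equation}\label{eq:intensity}
\lambda+aP[G(\cdot-\gamma_t)](\theta,s),\qquad\lambda=\frac b{\pi R^2}.
\end{equation}
Moreover, for bounded and compactly supported $f,g$,
\begin{equation}\label{eq:normal}
\int_\Lines Pf\,Pg\dd s\dd\theta=\frac1{2\pi}\iint\frac{f(x)g(y)}{|x-y|^2}\dd x\dd y .
\end{equation}
\end{lemma}
\begin{proof}
For independent uniform $y,y'\in\partial\mathcal D$, the law of the line through them is rotation invariant, and $|s|^2=(R^2+y\cdot y')/2$ is uniform on $[0,R^2]$. Hence the line is uniform on $\Lines_R$. If a point has the density $f$, its projection onto $\theta^\perp$ has the density $Pf(\theta,\cdot)$. This gives \eqref{eq:intensity}. The left-hand side of \eqref{eq:normal} equals $\int f(x)\int_{S^2}\int_\R g(x+r\theta)\dd r\dd\theta\dd x$, so \eqref{eq:normal} follows in polar coordinates.
\end{proof}

For paths that leave $D$ we take \eqref{eq:intensity} as the definition of $\bm E$. The \emph{coupling} of a setting is
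\[
\kappa=\frac a{\sqrt{2\pi\lambda}},\qquad\text{so that}\quad\Theta=4\kappa^2 .
\]

\section{Gaussian limit of the Poisson point process}\label{sec:gauss}
Let $\xi$ be white noise on $H=\mathrm L^2((0,T)\times\Lines,\nu)$ and let $\mathcal T=C_c((0,T)\times\Lines)$. In the limit experiment with coupling $\kappa>0$ one observes, for all $\phi\in\mathcal T$,
\begin{equation}\label{eq:limit}
Y(\phi)=\xi(\phi)+\kappa\langle\phi,\gamma\rangle,\qquad
\langle\phi,\gamma\rangle=\sqrt{2\pi}\int_0^T\!\!\int_{S^2}\phi(t,\theta,\proj\gamma_t)\dd\theta\dd t .
\end{equation}
This is the formal limit of $(\bm E-\lambda\nu)/\sqrt\lambda$ as $\lambda\to\infty$ and $\varepsilon\to0$. Let $\GL^\gamma$ be the law of $Y$, let $\GL^\Pi=\int\GL^\gamma\dd\Pi(\gamma)$, and let $\GL^0$ be the law of $\xi$.

Choose an orthonormal basis $(e_i)\subset\mathcal T$ of $H$ whose span is dense in $\mathcal T$ for the norm $\|\cdot\|_H+\|\cdot\|_\infty$. Each $Y(\phi)$ is then almost surely a function of the sequence $(Y(e_i))_i$, the same function under all of these laws. We may therefore regard $\GL^0$ and $\GL^\gamma$ as Gaussian product measures on $\R^\N$.

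\begin{definition}[Hidden and visible couplings]
We call $\kappa$ \emph{hidden} if $\GL^\Pi$ is equivalent to $\GL^0$ for every prior $\Pi$. We call it \emph{visible} if $\GL^\Pi\perp\GL^0$ for every prior $\Pi$.
\end{definition}

\begin{lemma}[Zero--one law]\label{lem:dichotomy}
Every $\kappa$ is either hidden or visible, independently of $T$. If $\kappa$ is hidden, so is every smaller coupling.
\end{lemma}
\begin{proof}
Call a subset of $\R^\N$ saturated if it is invariant under the countable group of shifts by finitely supported rational sequences. Under $\GL^0$ and each $\GL^\gamma$, saturated Borel sets have probability $0$ or $1$, and the saturation of a nullset is a nullset.

Fix a prior $\Pi_0$ equivalent to $\Wiener$, and a saturated $\GL^0$-nullset $N$ carrying the singular part of $\GL^{\Pi_0}$. Let $A=\{\gamma\,|\,\GL^\gamma(N)=1\}$. If $\Pi(A)=1$, then $\GL^\Pi\perp\GL^0$. If $\Pi(A)=0$, then $\GL^\Pi\ll\GL^{\Pi_0}$ and $\GL^\Pi(N)=0$, so $\GL^\Pi\ll\GL^0$. In particular, $\GL^\Pi\perp\GL^0$ holds exactly when $\Pi(A)=1$.

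For $g\in H^1((0,T);\R^3)$ put $\phi_g(t,\theta,s)=\phi(t,\theta,s+\proj g_t)$. This defines an $H$-isometric bijection of $\mathcal T$ with $\langle\phi_g,\gamma\rangle=\langle\phi,\gamma+g\rangle$. Hence singularity is preserved when the prior is shifted by $g$, and $A+g=A$ up to a $\Wiener$-nullset. Now $\Wiener$ is equivalent to a Gaussian measure with Cameron--Martin space $H^1$, so $A$ or its complement is a nullset. In the second case $\kappa$ is visible.

In the first case $\GL^\Pi\ll\GL^0$ for all $\Pi$. The saturation of a $\GL^\Pi$-nullset is again a $\GL^\Pi$-nullset and thus cannot have $\GL^0$-probability one. It therefore has $\GL^0$-probability zero, and $\kappa$ is hidden.

The substitutions $\gamma\mapsto r\gamma_{\cdot/r^2}$ and $\phi\mapsto r^{-2}\phi(t/r^2,\theta,s/r)$ preserve $\|\phi\|_H$ and $\langle\phi,\gamma\rangle$, and they map priors on $[0,T]$ to priors on $[0,r^2T]$. This gives the independence of $T$. Finally, for $r\in(0,1)$ and an independent white noise $\xi'$, the observation $rY+\sqrt{1-r^2}\,\xi'$ has the coupling $r\kappa$.
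\end{proof}

Next we put the positron range back in. For a bounded, compactly supported probability density $G$ set
\[
k_\gamma(t,\theta,s)=\kappa\sqrt{2\pi}\,P[G(\cdot-\gamma_t)](\theta,s),\qquad
Z^\Pi_{\kappa,G}=\int\exp\left(\xi(k_\gamma)-\tfrac12\|k_\gamma\|_H^2\right)\mathrm d\Pi(\gamma).
\]
Then $Z^\Pi_{\kappa,G}$ is the likelihood ratio of $\xi+k_\gamma$ against $\xi$. By \eqref{eq:normal},
\begin{equation}\label{eq:V}
(k_\gamma,k_{\gamma'})_H=\int_0^TV_G(\gamma_t-\gamma'_t)\dd t,\qquad
V_G(x)=\kappa^2\iint\frac{G(z)G(z')}{|x+z-z'|^2}\dd z\dd z'.
\end{equation}

\begin{lemma}[Blurring]\label{lem:blur}
Let $\kappa'$ be hidden and let $Z^\Pi=\mathrm d\GL^\Pi/\mathrm d\GL^0$ at the coupling $\kappa'$. For all $\kappa\le\kappa'$, all $G$ and all convex $\psi\ge0$ we have $\E[\psi(Z^\Pi_{\kappa,G})]\le\E[\psi(Z^\Pi)]$, with expectations taken under $\GL^0$.
\end{lemma}
\begin{proof}
The operator $\mathcal G\phi(t,\theta,s)=\frac\kappa{\kappa'}\int\phi(t,\theta,s+\proj z)G(z)\dd z$ is a contraction on $H$. It preserves $\mathcal T$ and satisfies $\kappa'\langle\mathcal G\phi,\gamma\rangle=(\phi,k_\gamma)_H$. With an independent white noise $\xi'$ put
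\[
Y'(\phi)=Y(\mathcal G\phi)+\xi'\big((\mathrm{id}-\mathcal G^*\mathcal G)^{1/2}\phi\big).
\]
This has the law of $\xi$ under $\GL^0$ and that of $\xi+k_\gamma$ under $\GL^\gamma$. Hence $\E[Z^\Pi\,|\,Y']$ has the law of $Z^\Pi_{\kappa,G}$, and Jensen's inequality applies.
\end{proof}

The Poisson data need not be close to Gaussian on the scale $\varepsilon$. A one-sided comparison nevertheless holds in every setting, because the cell can only add coincidences. Let $Z^\Pi_{\mathrm{PET}}$ be the likelihood ratio of the exactly recorded process $\bm E$ against pure scatter, viewed as a random variable under pure scatter.

\begin{lemma}[Poisson versus Gaussian data]\label{lem:poisson}
In any setting with coupling $\kappa$ and kernel $G$, and for admissible $\Pi$,
\[
\E\big[\exp(-\vartheta Z^\Pi_{\mathrm{PET}})\big]\le\E\big[\exp(-\vartheta Z^\Pi_{\kappa,G})\big]\qquad\text{for all }\vartheta>0 .
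\]
\end{lemma}
\begin{proof}
The functions $f_\gamma=k_\gamma/\sqrt\lambda=\frac a\lambda P[G(\cdot-\gamma_t)]$ are nonnegative, uniformly bounded and supported in $[0,T]\times\Lines_R$. On this set let $(\bm E_u)_{u\ge0}$ be an increasing family of Poisson point processes with independent increments and intensities $u\lambda\nu$. Let $(\xi_v)_{v\ge0}$ be an independent cylindrical Brownian motion on $H$. Put
\[
L_\gamma=e^{-u\lambda\nu(f_\gamma)}\prod_{y\in\bm E_u}(1+f_\gamma(y))\;e^{\xi_v(k_\gamma)-v\|k_\gamma\|_H^2/2},
\]
as well as $Z=\int L_\gamma\dd\Pi$ and $Z_y=\int f_\gamma(y)L_\gamma\dd\Pi\ge0$. These variables have moments of all orders. For $\psi(x)=e^{-\vartheta x}$ and $F(u,v)=\E[\psi(Z)]$, It\^o's formula in each parameter gives
\begin{align*}
\partial_uF&=\lambda\,\E\int\big[\psi(Z+Z_y)-\psi(Z)-\psi'(Z)Z_y\big]\dd\nu(y),\\
\partial_vF&=\frac\lambda2\,\E\int\psi''(Z)Z_y^2\dd\nu(y),
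\end{align*}
and both derivatives are continuous. Since $\psi''$ decreases and $Z_y\ge0$, Taylor's formula yields $\partial_uF\le\partial_vF$. Thus $F(1,0)\le F(0,1)$.
\end{proof}

\begin{corollary}[Failure of detection and reconstruction]\label{cor:hidden}
Let $\kappa'$ be hidden and $\Pi$ admissible. Along every sequence of settings with couplings at most $\kappa'$, the laws $\ML^\Pi$ and $\ML^0$ are mutually contiguous. Moreover, there is $c>0$ such that every reconstruction in every such setting satisfies $\E\int_0^T\mathbb W_2^2(\hat\rho_t,\delta_{\gamma_t})\dd t\ge c$.
\end{corollary}
\begin{proof}
It suffices to treat exact recording. We have $Z^\Pi>0$ almost surely and $\E[Z^\Pi]=\E[Z^\Pi_{\mathrm{PET}}]=1$. The function $g_\vartheta(x)=x-(1-e^{-\vartheta x})/\vartheta$ takes values in $[0,x]$ and is at least $x/2$ for $x\ge2/\vartheta$. Lemmas~\ref{lem:blur} and~\ref{lem:poisson} therefore give, uniformly in the setting,
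\begin{align}
\E\big[Z^\Pi_{\mathrm{PET}}\one_{\{Z^\Pi_{\mathrm{PET}}\ge2/\vartheta\}}\big]&\le2\,\E[g_\vartheta(Z^\Pi)]\to0&&\text{as }\vartheta\to0,\nonumber\\
\Prob\big(Z^\Pi_{\mathrm{PET}}\le1/\vartheta\big)&\le e\,\E[\exp(-\vartheta Z^\Pi)]\to0&&\text{as }\vartheta\to\infty.\label{eq:positive}
\end{align}
Together these imply mutual contiguity.

Since $\Pi$ has no atoms, there are sets of paths $A_1,A_2$ of positive measure and $\mathrm L^2(0,T)$-distance at least $2d>0$. Let $\Pi_1,\Pi_2$ be the conditioned priors, which are admissible. Let $A$ be the event that $\int_0^T\mathbb W_2^2(\hat\rho_t,\delta_{\gamma'_t})\dd t<d^2$ for some $\gamma'\in A_1$. The error is at least $d^2$ if $\gamma\in A_1$ and $A$ fails. By the triangle inequality the same is true if $\gamma\in A_2$ and $A$ occurs. Finally, for a sufficiently large fixed $\vartheta$, \eqref{eq:positive} yields
\[
\ML^{\Pi_1}(A^c)+\ML^{\Pi_2}(A)\ge\E\big[\min\{Z^{\Pi_1}_{\mathrm{PET}},Z^{\Pi_2}_{\mathrm{PET}}\}\big]\ge\frac1{2\vartheta}.\qedhere
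\]
\end{proof}

\section{The critical coupling}\label{sec:critical}
We now determine, up to a narrow window, which couplings are hidden.

\begin{lemma}[Hardy bound, cf.\ \cite{MT}]\label{lem:hardy}
If $4\kappa^2\le1$, then $\kappa$ is hidden.
\end{lemma}
\begin{proof}
Let $\Pi$ be the normalized restriction of $\Wiener$ to $\{\gamma_0,\gamma_T\in U\}$. By \eqref{eq:V} and the Feynman--Kac formula,
\[
\E\big[(Z^\Pi_{\kappa,G})^2\big]=C\,\big(\one_{U\times U},e^{T\mathcal A}\one_{U\times U}\big)_{\mathrm L^2(\R^6)},\qquad
\mathcal A=\tfrac12\Delta_x+\tfrac12\Delta_{x'}+V_G(x-x'),
\]
with $C$ independent of $G$. The potential $V_G$ is an average of translates of $\kappa^2|x|^{-2}$. Applying Hardy's inequality in $x$ and in $x'$ and averaging gives $\int V_G(x-x')f^2\le2\kappa^2\int|\nabla f|^2$ for $f\in H^1(\R^6)$. Hence $\mathcal A\le0$, and the second moment is at most $C$.

Let $\varphi$ be a bounded continuous function of finitely many $Y(e_i)$. As the support of $G$ shrinks to the origin, $\E[Z^\Pi_{\kappa,G}\varphi]\to\GL^\Pi(\varphi)$. Thus $\GL^\Pi(\varphi)^2\le C\,\GL^0(\varphi^2)$ for all such $\varphi$, which excludes singularity.
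\end{proof}

For the converse, fix a smooth probability density $G$ supported in $\{|z|\le1/2\}$ and write $V=V_G$. By Jensen's inequality,
\begin{equation}\label{eq:Vlower}
V(x)\ge\frac{\kappa^2}{1+|x|^2}.
\end{equation}
Extend $\xi$ to all positive times, with natural filtration $(\F_t)$. The field
\[
W_t(x)=\kappa\sqrt{2\pi}\,\xi\big(\one_{[0,t]}P[G(\cdot-x)]\big)
\]
is smooth in $x$ and has the covariance $\min\{t,t'\}V(x-x')$. For a finite measure $\mu$ and a Borel set $A$ define
\[
Z_{s,t}(\mu,A)=\int\mathrm E_{s,x}\Big[\exp\Big(\int_s^tW_{\mathrm dr}(\bm B_r)-\tfrac{t-s}2V(0)\Big)\one_A(\bm B_t)\Big]\dd\mu(x),
\]
where $\mathrm E_{s,x}$ averages over a Brownian motion with $\bm B_s=x$. A set in the first argument stands for Lebesgue measure on that set. We use the following standard properties of this Feynman--Kac formula with smooth noise, see \cite[Chp.\,6]{Kunita}.
\begin{itemize}
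\item $Z_{s,t}$ has a continuous positive kernel $Z_{s,t}(x,y)$ whose mean is the heat kernel. The kernels satisfy the Chapman--Kolmogorov equation and are independent on disjoint time intervals. Their law is invariant under spacetime translations and, by time reversal, under exchanging $x$ and $y$.
\item The measures $\mu_t=Z_{0,t}(\mu,\cdot)$ solve $\mathrm d\mu_t=\frac12\Delta\mu_t\dd t+\mu_t\dd W_t$ in the weak sense, and $\|\mu_t\|$ is a martingale.
\item If $\|\mu\|=1$ and $p\ge1$, then $\E[\|\mu_t\|^p]\le e^{p(p-1)V(0)t/2}$ by Jensen's inequality.
\end{itemize}

\begin{lemma}[Growth of fractional moments]\label{lem:moments}
Let $p\in(1,2]$ and $\alpha\ge0$ satisfy
\begin{equation}\label{eq:riccati}
\max_{0\le w\le\alpha}\left(w-\tfrac p2w^2\right)<\kappa^2 .
\end{equation}
There is $c>0$ such that for all $t>0$ and all measures $\mu$ concentrated on a translate of $U$,
\[
\E\big[Z_{0,t}(\mu,\R^3)^p\big]\ge c\,t^{\alpha p(p-1)/4}\,\|\mu\|^p .
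\]
\end{lemma}
\begin{proof}
We may assume $\|\mu\|=1$. For a small $\eta>0$, chosen in step 2, put
\[
\omega(\varrho)=\alpha(1-\varrho^{-\eta}),\qquad
\Gamma_s(x)=\int_1^{\sqrt{1+\eta s}}\omega(\varrho)\,e^{-|x|^2/\varrho^2}\,\frac{\mathrm d\varrho}\varrho .
\]
Since $\partial_s\Gamma_s$ is positive definite, there is a centred Gaussian field $X_s(x)$ with covariance $\Gamma_{\min\{s,s'\}}(x-x')$. We take it smooth in $x$ and independent of $W$. Set
\[
\Phi=e^{X_s-\Gamma_s(0)/2},\qquad M=\mu_t(\Phi),\qquad\hat\mu=\frac{\Phi\mu_t}M,\qquad\Psi(s,t)=\E[M^p],
\]
and write $\overline f=\iint f(x-y)\dd\hat\mu(x)\dd\hat\mu(y)$. The moment in question is $\Psi(0,t)$. We will show that it is at least $\Psi(t,0)$. By Jensen's inequality, $M$ has positive and negative moments of all orders, and the $\mu_t$-integrals of derivatives of $\Phi$ have moments of all orders. These bounds are locally uniform in $(s,t)$ and justify the differentiations below.

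\paragraph{Step 1: A differential inequality.}
Write $c_p=p(p-1)/2$. It\^o's formula in each parameter gives
\[
\partial_s\Psi=c_p\E\big[M^p\,\overline{\partial_s\Gamma_s}\big],\qquad
\partial_t\Psi=c_p\E\big[M^p\,\overline V\big]+\tfrac p2\E\big[M^{p-1}\mu_t(\Delta\Phi)\big].
\]
To treat the last term, condition on $\mu_t$. By stationarity, $\E[\mu_t(\Phi(\cdot+z))^p]$ does not depend on $z$. Taking its Laplacian at $z=0$ yields
\[
\tfrac p2\E\big[M^{p-1}\mu_t(\Delta\Phi)\big]=-c_p\iint\E\big[M^{p-2}\Phi(x)\Phi(y)\,\nabla X_s(x)\cdot\nabla X_s(y)\big]\dd\mu_t(x)\dd\mu_t(y).
\]
Denote the double integral by $I$ and let $K=\nabla\Gamma_s$, an odd vector field. We have
\[
\E[\nabla X_s(x)X_s(z)]=K(x-z),\qquad\E[\nabla X_s(x)\cdot\nabla X_s(y)]=-\Delta\Gamma_s(x-y).
\]
Apply Gaussian integration by parts to the factor $\nabla X_s(x)$. The factors $\Phi(x)$ and $M^{p-2}$ contribute nothing, since $K(0)=0$ and $\overline K=0$. Hence
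\[
I=-\E\big[M^p\,\overline{\Delta\Gamma_s}\big]+\iint\E\big[M^{p-2}\Phi(x)\Phi(y)\,K(x-y)\cdot\nabla X_s(y)\big]\dd\mu_t(x)\dd\mu_t(y).
\]
A second integration by parts replaces $\nabla X_s(y)$ by $K(y-x)+(p-2)(K*\hat\mu)(y)$. Thus
\[
-I=\E\Big[M^p\Big(\overline{\Delta\Gamma_s}+\overline{|K|^2}-(2-p)J\Big)\Big],\qquad J=\int|K*\hat\mu|^2\dd\hat\mu .
\]
The three-point term $J$ is controlled by the two-point term, because
\[
0\le\iiint|K(x-y)+K(y-z)+K(z-x)|^2\dd\hat\mu(x)\dd\hat\mu(y)\dd\hat\mu(z)=3\,\overline{|K|^2}-6J .
\]
Since $p\le2$, we arrive at
\begin{equation}\label{eq:diffineq}
(\partial_t-\partial_s)\Psi\ge c_p\E\big[M^p\,\overline{f_s}\big],\qquad
f_s=V-\partial_s\Gamma_s+\Delta\Gamma_s+\tfrac p2|\nabla\Gamma_s|^2 .
\end{equation}

\paragraph{Step 2: Nonnegativity of $f_s$.}
For $r=|x|>0$ let
\[
w=-r\partial_r\Gamma_s=\int_1^{\sqrt{1+\eta s}}\omega(\varrho)\,g(r/\varrho)\,\frac{\mathrm d\varrho}\varrho,\qquad g(v)=2v^2e^{-v^2}.
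\]
Then $r^2|\nabla\Gamma_s|^2=w^2$ and $r^2\Delta\Gamma_s=-w-r\partial_rw$. We have $\int_1^\infty g(r/\varrho)\dd\varrho/\varrho=1-e^{-r^2}$, as well as $0\le\omega(\varrho)\le\alpha\min\{1,\eta\log\varrho\}$ and $\varrho\,\omega'(\varrho)\le\alpha\eta$. It follows that
\[
0\le w\le\alpha\min\{1,\eta r^2/2\},\qquad
r\partial_rw\le\alpha\eta\min\{1,r^2\},\qquad
r^2\partial_s\Gamma_s\le\tfrac12\alpha\eta\min\{1,r^2\}.
\]
For the middle bound we used $r\partial_rg(r/\varrho)=-\varrho\,\partial_\varrho g(r/\varrho)$ and integrated by parts, the boundary term being nonpositive because $\omega(1)=0$. Together with \eqref{eq:Vlower} this gives
\[
r^2f_s\ge\frac{\kappa^2r^2}{1+r^2}-\left(w-\tfrac p2w^2\right)-\tfrac32\alpha\eta\min\{1,r^2\}.
\]
Choose $r_0$ such that $\kappa^2r_0^2/(1+r_0^2)$ exceeds the maximum in \eqref{eq:riccati}. For small $\eta$ the right-hand side is then positive whenever $r\ge r_0$. For $r\le r_0$ it is at least $r^2(\kappa^2/(1+r_0^2)-2\alpha\eta)$, which is also positive for small $\eta$.

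\paragraph{Step 3: Conclusion.}
By \eqref{eq:diffineq} and Jensen's inequality,
\[
\Psi(0,t)\ge\Psi(t,0)\ge\exp\Big(\frac{p^2}2\iint\Gamma_t(x-y)\dd\mu(x)\dd\mu(y)-\frac p2\Gamma_t(0)\Big).
\]
The claim follows from $\Gamma_t(x)\ge\Gamma_t(0)-\alpha|x|^2/2$ and $\Gamma_t(0)\ge\frac\alpha2\log(1+\eta t)-\alpha/\eta$.
\end{proof}

As in \cite{Junk}, we next single out the order at which moments start to grow exponentially:
\[
\Lambda(p)=\limsup_{t\to\infty}\frac1t\log\sup_{z\in\R^3}\E\big[Z_{0,t}(U,U+z)^p\big],\qquad
p^*=\sup\{p\ge1\,|\,\Lambda(p)\le0\}.
\]
Since $\Lambda(1)\le0$, we have $p^*\in[1,\infty]$.

\begin{lemma}[Moments below and above $p^*$]\label{lem:pstar}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item\label{it:below} If $1\le p<p^*$, there are $c,C>0$ such that for all $L\ge1$, $t>0$ and $z\in\R^3$,
\[
\|L^{-3}Z_{0,t}(LU,LU+z)\|_p\le C\exp\big(-c\,\dist(LU,LU+z)^2/t\big).
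\]
\item\label{it:above} If $p>p^*$, there are a constant $C$ and arbitrarily large $u$ for which one can find $\tau\in[1,C\log u]$ and $z\in\R^3$ such that
\[
A=\Big\{\inf_{x\in U}Z_{0,\tau}(\delta_x,U+z)\ge u\Big\}\qquad\text{satisfies}\qquad u^{-p}\le\Prob(A)\le u^{-1}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For \ref{it:below}, choose $\bar p>p$ with $\Lambda(\bar p)\le0$ and let $\zeta=L^{-3}Z_{0,t}(LU,LU+z)$. Between two points of a cube of side $L$, the heat kernel at time $L^2$ is at least $c_0L^{-3}$ for a universal $c_0>0$. Divide an interval of length $t_n=nt+(n+1)L^2$ into gaps of length $L^2$, numbered $0,\dots,n$, which alternate with $n$ blocks of length $t$. In $Z_{0,t_n}(U,U+nz)$ keep only the paths that lie in $LU+iz$ at both ends of the $i$th gap, for every $i$. Averaging over the noise in the gaps leaves at least $c_0L^{-3}$ times a product of $n$ independent copies of $c_0\zeta$. By Jensen's inequality,
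\[
\E\big[Z_{0,t_n}(U,U+nz)^{\bar p}\big]\ge(c_0L^{-3})^{\bar p}\,(c_0\|\zeta\|_{\bar p})^{n\bar p}.
\]
Letting $n\to\infty$ shows $\|\zeta\|_{\bar p}\le1/c_0$. The claim follows by interpolation with the bound $\|\zeta\|_1\le\Prob(|\bm B_t|\ge\dist(LU,LU+z))$.

For \ref{it:above}, we have $\Lambda(p)>0$. So there are constants $c,C>0$ and arbitrarily large $t$ such that, for some $z$, the variable $\zeta=Z_{1,t+1}(U,U+z)$ satisfies $\E[\zeta^p]\ge e^{ct}$ and $\E[\zeta^{2p}]\le e^{Ct}$. Values of $\zeta^p$ outside $[e^{ct}/4,e^{Ct}]$ contribute at most $e^{ct}/4+1$ to $\E[\zeta^p]$. The remaining range is covered by $O(t)$ dyadic intervals, so there is $v$ with
\[
v^p\ge e^{ct}/4\qquad\text{and}\qquad v^p\,\Prob(\zeta\ge v)\gtrsim e^{ct}/t .
\]
Choose $c_1>0$ with $\Prob(\inf_{x,y\in U}Z_{0,1}(x,y)\ge c_1)\ge1/2$, and put $u=c_1v$ and $\tau=t+1$. By independence, $\Prob(A)\ge\Prob(\zeta\ge v)/2\ge u^{-p}$ for large $t$. The upper bound is Markov's inequality.
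\end{proof}

A spacetime box of size $L^2\times L^3$ offers about $L^5$ places for an event as in \ref{it:above}. Each receives a fraction $L^{-3}$ of the mass. By Lemma~\ref{lem:moments}, the $p$th moment of this mass gains a factor $L^{\alpha p(p-1)/2}$ on the way in and again on the way out. We will see that at $p=p^*$ these factors combine to a positive power of $L$, which contradicts \ref{it:below}.

\begin{theorem}[Visibility close to the Hardy bound]\label{thm:visible}
If $4\kappa^2\ge1.015$, then $\kappa$ is visible.
\end{theorem}
\begin{proof}
Assume that $\kappa$ is hidden. We exclude every possible value of $p^*$.

\paragraph{Step 1: Excluding $p^*>2$.}
In this case, summing Lemma~\ref{lem:pstar}\ref{it:below} over unit cubes gives $\|Z_{0,t}(U,\R^3)\|_2\lesssim t^{3/2}$ for $t\ge1$. However, $w-w^2\le1/4<\kappa^2$, so Lemma~\ref{lem:moments} applies with $p=2$ and arbitrarily large $\alpha$. This is a contradiction.

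\paragraph{Step 2: Counting exceptional sites.}
Let $p'>p^*$ and $\eta\in(0,1)$, to be specified later. Take $u,\tau,z,A$ from Lemma~\ref{lem:pstar}\ref{it:above} for the exponent $p'$. All estimates below refer to $u\to\infty$. Put $L=u^{1/6}$ and $T_L=L^{2-\eta}$, and let $\mu_t=L^{-3}Z_{0,t}(LU,\cdot)$. We use the times $t_k=T_L/4+k\tau$ and the indices
\[
0\le k<n=\lfloor T_L/(4\tau)\rfloor,\qquad j\in\Z^3\cap[L/4,3L/4]^3 .
\]
Note that $n\gtrsim T_L/\log L$ and $t_n\le T_L/2$. Let $A_{k,j}$ be the translate of $A$ by $(t_k,j)$ and let $m_{k,j}=\mu_{t_k}(U+j)$. Then
\begin{equation}\label{eq:boost}
\mu_{t_{k+1}}(U+j+z)\ge u\,m_{k,j}\one_{A_{k,j}},
\end{equation}
and the cubes on the left are disjoint for distinct $j$.

Consider nonnegative $\F_{t_k}$-measurable weights $w_{k,j}$ and put $\Sigma_k=\sum_jw_{k,j}\one_{A_{k,j}}$. Let $N_k$ be the event that no $A_{k',j}$ with $k'>k$ occurs. It is independent of $\Sigma_k$ and has probability at least $1-L^5/u\ge1/2$. At most one of the variables $\Sigma_k\one_{N_k}$ is nonzero. Consequently
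\begin{equation}\label{eq:count}
\E\big[\max_k\Sigma_k\big]\ge\frac12\sum_k\E[\Sigma_k]\ge\frac12u^{-p'}\sum_{k,j}\E[w_{k,j}].
\end{equation}

\paragraph{Step 3: Excluding $p^*=1$.}
By Brownian scaling, $\|\mu_{L^2}\|$ has the law of $Z^\Pi_{\kappa,G_L}$ for $T=1$, where $G_L=L^3G(L\,\cdot)$ and $\Pi$ is Brownian motion started uniformly in $U$. Since $\kappa$ is hidden, Lemma~\ref{lem:blur} and the martingale property show that the variables $\|\mu_t\|$ with $t\le L^2$ and $L\ge1$ are uniformly integrable. Also, $\sum_j\E[m_{k,j}]\to1/8$ uniformly in $k$. For a sufficiently large constant $K$, the weights
\[
w_{k,j}=u\,m_{k,j}\one_{\{\|\mu_{t_k}\|\le K\}}
\]
therefore satisfy $\sum_j\E[w_{k,j}]\gtrsim u$. By \eqref{eq:boost} we have $\Sigma_k\le\min\{Ku,\sup_t\|\mu_t\|\}$. The maximal inequality $\Prob(\sup_t\|\mu_t\|>v)\le1/v$ then gives $\E[\max_k\Sigma_k]\le1+\log(Ku)$. If $p^*=1$, we may take $p'=13/12$ and $\eta=1/2$. Now \eqref{eq:count} becomes $L/\log L\lesssim\log L$, a contradiction.

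\paragraph{Step 4: Choosing exponents for $1<p^*\le2$.}
For $p\in(1,2]$ let
\[
\alpha_p=\max\Big\{0,\frac{3p-5}{p(p-1)}\Big\}\le\frac12 .
\]
We claim that $(p,\alpha_p)$ satisfies \eqref{eq:riccati}. This is clear for $p\le5/3$. Otherwise write $y=2-p\in[0,1/3]$. The function $w-pw^2/2$ increases on $[0,1/2]$, and
\[
4\Big(\alpha_p-\frac p2\alpha_p^2\Big)=\frac{2(1-3y)(1+y)}{(2-y)(1-y)^2}<1.015 .
\]
Indeed, $1.015$ times the denominator minus the numerator equals
\[
0.03-1.075y+10.06y^2-1.015y^3\ge0.03-1.075y+9.72y^2,
\]
and this quadratic has the negative discriminant $1.155625-1.1664$.

By continuity there is $\alpha>\alpha_{p^*}$ such that \eqref{eq:riccati} holds for all $p$ near $p^*$. Since $5-3p^*+\alpha p^*(p^*-1)>0$, we can fix such a $p\in(1,p^*)$ together with $p'>p^*$ and $\eta>0$ so that
\begin{equation}\label{eq:exponent}
e_*=(2-\eta)(1+2\chi)+3-3p-6(p'-p)>0,\qquad\text{where }\chi=\frac{\alpha p(p-1)}4 .
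\end{equation}

\paragraph{Step 5: Excluding $1<p^*\le2$.}
Take $w_{k,j}=(u\,m_{k,j})^p$. By time reversal, $L^3m_{k,j}$ has the law of $Z_{0,t_k}(U+j,LU)$. Summing Lemma~\ref{lem:pstar}\ref{it:below} over unit cubes gives
\[
\|Z_{0,t_k}(U+j,\R^3\setminus LU)\|_p\lesssim\sum_{i\in\Z^3,\ |i|\ge L/8}e^{-c|i|^2/T_L}\to0 .
\]
Lemma~\ref{lem:moments} thus yields
\begin{equation}\label{eq:in}
\E[m_{k,j}^p]\gtrsim L^{-3p}\,T_L^\chi .
\end{equation}
Next apply Lemma~\ref{lem:moments} on $[t_{k+1},T_L]$ to the restrictions of $\mu_{t_{k+1}}$ to the cubes $U+j+z$. By \eqref{eq:boost} and the superadditivity of $x\mapsto x^p$,
\[
\E\big[\|\mu_{T_L}\|^p\,\big|\,\F_{t_{k+1}}\big]\gtrsim T_L^\chi\,\Sigma_k .
\]
Fix $p_1\in(p,p^*)$. Summing Lemma~\ref{lem:pstar}\ref{it:below} over cubes of side $L$ shows $\E[\|\mu_{T_L}\|^{p_1}]\lesssim1$. Doob's inequality in $\mathrm L^{p_1/p}$ therefore gives $T_L^\chi\,\E[\max_k\Sigma_k]\lesssim1$. Inserting \eqref{eq:count} and \eqref{eq:in}, we obtain
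\[
1\gtrsim T_L^{2\chi}\,n\,L^{3-3p}\,u^{p-p'}\gtrsim\frac{L^{e_*}}{\log L},
\]
which contradicts \eqref{eq:exponent}.
\end{proof}

\begin{remark}[The Mueller--Tribe equation]
If $\Pi$ is Brownian motion with an initial density, $Z^\Pi_{\kappa,G}$ is the total mass at time $T$ in the mollified version of the equation in \cite{MT}. For $4\kappa^2\ge1.015$ it tends to zero in probability as the support of $G$ shrinks to the origin. Indeed, for every continuous $\varphi$ with values in $[0,1]$ depending on finitely many coordinates,
\[
\E[\min\{Z^\Pi_{\kappa,G},1\}]\le\GL^0(\varphi)+\E[Z^\Pi_{\kappa,G}(1-\varphi)]\to\GL^0(\varphi)+\GL^\Pi(1-\varphi),
\]
and the limit can be made arbitrarily small.
\end{remark}

\section{Reconstruction with Benamou--Brenier regularization}\label{sec:reconstruction}
A visible cell can be detected from finitely many Gaussian observations. By scale invariance, the same test works in small spacetime boxes, provided they contain enough coincidences. The regularization then joins the local decisions to a trajectory.

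We first fix some universal constants. With $\lfloor\cdot\rfloor$ taken componentwise, let
\[
C_0=\sup_{x\in U}\E\exp\big(\tfrac38|\lfloor x+\bm B_1\rfloor|^2\big),\qquad
C_1=\sum_{i\in\Z^3}\exp\big(|i|-\tfrac1{32}|i|^2\big).
\]
Both are finite and at least one. Put
\[
\vartheta=2\log(4C_0C_1),\qquad\beta=\frac1{16\vartheta},\qquad\eta_0=e^{-4\vartheta}.
\]
Let $\GL_x$ be the law of the observation \eqref{eq:limit} on the time interval $(0,1)$ for $\gamma=x+\bm B$.

\begin{definition}[Local test]
A \emph{local test} for $\kappa$ consists of orthonormal functions $e_1,\dots,e_m\in C_c((0,1)\times\Lines)$ and a Lipschitz function $\varphi$ of $(Y(e_1),\dots,Y(e_m))$ with values in $[0,1]$ such that
\[
\GL^0(\varphi)<\eta_0\qquad\text{and}\qquad\sup_{x\in U}\GL_x(1-\varphi)<\eta_0 .
\]
\end{definition}

\begin{lemma}[Existence of local tests]\label{lem:test}
Every visible coupling has a local test, and the set of couplings having one is open. Each local test satisfies $\GL_x(\varphi)\to\GL^0(\varphi)$ as $|x|\to\infty$.
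\end{lemma}
\begin{proof}
Use only the time interval $(1/2,1)$. On it let $\Pi$ be Brownian motion with initial density proportional to $y\mapsto\sup_{x\in U}e^{-|y-x|^2}$. For these observations $\GL_x\le C\,\GL^\Pi$ for all $x\in U$. If $\kappa$ is visible, then $\GL^\Pi\perp\GL^0$. Lipschitz functions of finitely many coordinates are dense in $\mathrm L^1(\GL^0+\GL^\Pi)$, so $\GL^0(\varphi)+\GL^\Pi(1-\varphi)$ can be made arbitrarily small.

The numbers $\langle e_i,\gamma\rangle$ are bounded uniformly in $\gamma$. Hence $\GL_x(\varphi)$ is Lipschitz in $\kappa$, uniformly in $x$, which gives openness. Finally, $\langle e_i,x+\bm B\rangle\to0$ almost surely as $|x|\to\infty$, because the lines in the support of $e_i$ all meet a fixed ball.
\end{proof}

Fix a local test for $\kappa$, consider a setting with this coupling, and put
\[
\ell^2=1/a+\varepsilon^2+h^2+\Delta T .
\]
For $N\in\N$ let $r=\sqrt{T/N}$ and $\J=\{j\in\Z^3\,|\,r(U+j)\cap D\neq\varnothing\}$. For $0\le k<N$ and $j\in\J$ introduce the local coordinates
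\[
\Upsilon_{k,j}(t,\theta,s)=(t/r^2-k,\ \theta,\ s/r-\proj j).
\]
Choose a representative point in each bin and each detector. Let $\mathcal R$ replace the time and the two endpoints of a coincidence by their representatives. Define $e_i^{k,j}=e_i\circ\Upsilon_{k,j}\circ\mathcal R$, with the value zero on lines that miss the scanner or meet one detector twice. The numbers
\[
\varphi_{k,j}=\varphi\bigg(\Big(\frac1{r^2\sqrt\lambda}\int e_i^{k,j}\dd(\bm E-\lambda\nu)\Big)_{i=1,\dots,m}\bigg)
\]
depend only on the recorded data. We minimize
\begin{equation}\label{eq:functional}
\mathcal E(j)=-\sum_{k=0}^{N-1}\varphi_{k,j_k}+\beta\sum_{k=1}^{N-1}|j_k-j_{k-1}|^2\qquad\text{over }j\in\J^N .
\end{equation}
Let $\hat\jmath$ be the lexicographically first minimizer. Let $\hat\gamma$ be the piecewise linear path with $\hat\gamma_{kr^2}=r\hat\jmath_k$, constant on the last interval. The second sum in $\mathcal E(\hat\jmath)$ is exactly the Benamou--Brenier energy $S(\hat\gamma)$. Given the numbers $\varphi_{k,j}$, the minimization is a shortest path problem.

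For the analysis we draw $\gamma$ from $\Wiener_D$. We write $j_k^*=\lfloor\gamma_{kr^2}/r\rfloor$, and from now on $\F_k$ denotes the $\sigma$-algebra generated by $\gamma$ and $\bm E$ up to time $kr^2$.

\begin{lemma}[Local error probabilities]\label{lem:local}
There are $K\ge1$ and $r_0,\varrho>0$, independent of the setting, with the following property. If $K\ell\le r\le r_0$, then each $\varphi_{k,j}$ is $\F_{k+1}$-measurable and
\begin{align*}
\E[1-\varphi_{k,j}\,|\,\F_k]&\le\eta_0\quad\text{on }\{j_k^*=j\},&
\E[\varphi_{k,j}\,|\,\F_k]&\le\eta_0\quad\text{on }\{|j_k^*-j|>\varrho\}.
\end{align*}
Under pure scatter, the second bound holds without restriction.
\end{lemma}
\begin{proof}
Suppose that $e_i^{k,j}$ or $e_i\circ\Upsilon_{k,j}$ is nonzero at some point. Then the line or its rounded version passes within $O(r)$ of $rj$. For small $r_0$, its chord in $\mathcal D$ thus has length at least $\delta$. Moving the endpoints by at most $h$ changes $\theta$ and $s-\proj(rj)$ by $O(h)$. At such points,
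\[
|\Upsilon_{k,j}\circ\mathcal R-\Upsilon_{k,j}|\lesssim h/r+\Delta T/r^2\lesssim1/K .
\]
Hence $e_i^{k,j}\circ\Upsilon_{k,j}^{-1}\to e_i$ uniformly as $K\to\infty$, with supports eventually in a fixed compact subset of $(0,1)\times\Lines$. In particular, the measurability claim holds for large $K$.

In local coordinates the path becomes $\gamma'_t=\gamma_{(k+t)r^2}/r-j$, and the positron range is at most $1/K$. The true rate becomes $a'=ar^2\ge K^2$ and the scatter density $\lambda'=\lambda r^4$, with $a'=\kappa\sqrt{2\pi\lambda'}$. As $K\to\infty$, the centred scatter contribution to the argument of $\varphi$ converges to a standard normal vector by the central limit theorem. Given the path, the true coincidences contribute an independent vector with mean $(\kappa\langle e_i,\gamma'\rangle)_i+o(1)$ and variance $O(a'/\lambda')=O(K^{-2})$. These errors are uniform in the path, the setting and $(k,j)$.

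Since $\varphi$ is Lipschitz, $\E[\varphi_{k,j}\,|\,\F_k]=\GL_{\gamma'_0}(\varphi)+o(1)$ uniformly. Under pure scatter the same holds with $\GL^0(\varphi)$. The claims follow from Lemma~\ref{lem:test} and the strict inequalities defining a local test.
\end{proof}

\begin{theorem}[Error of the reconstruction]\label{thm:tracking}
Let $\kappa$ have a local test and let $\Pi$ be admissible. There are $\ell_0,C>0$, with $\ell_0$ independent of $\Pi$, such that the following holds in every setting with coupling $\kappa$ and $\ell\le\ell_0$. For $N=\lfloor T/(K\ell)^2\rfloor$ and $\gamma$ drawn from $\Pi$,
\[
\sup_{t\in[0,T]}\E\big[|\hat\gamma_t-\gamma_t|^2\big]\le C\ell^2 .
\]
Moreover, the test that reports a cell if $\min\mathcal E\le-N/2$ errs with probability at most $Ce^{-1/(C\ell^2)}$, both under $\ML^\Pi$ and under $\ML^0$.
\end{theorem}
\begin{proof}
For small $\ell_0$ we have $K\ell\le r\le2K\ell\le r_0$, so Lemma~\ref{lem:local} applies. We first work under $\Wiener_D$ on the event $\Omega_D$ that $\gamma$ stays in $D$. There $j^*\in\J^N$.

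\paragraph{Step 1: Comparison with the true path.}
Let $d=\hat\jmath-j^*$ and fix $k_0$. If $|d_{k_0}|>\varrho$, let $I$ be the maximal interval of indices containing $k_0$ on which $|d_k|>\varrho$. Let $\bar I$ consist of $I$ and its neighbours in $\{0,\dots,N-1\}$, and let $S_I(j)$ be the sum of $|j_k-j_{k-1}|^2$ over consecutive indices in $\bar I$. The competitor $j'$, equal to $j^*$ on $I$ and to $\hat\jmath$ elsewhere, satisfies
\[
S_I(j')\le2S_I(j^*)+4\varrho^2,\qquad\text{while}\qquad S_I(\hat\jmath)\ge\tfrac12S_I(d)-S_I(j^*).
\]
For $i\in\Z^3$ put $x_{k,i}=\varphi_{k,j_k^*+i}+1-\varphi_{k,j_k^*}\in[0,2]$ if $j_k^*$ and $j_k^*+i$ lie in $\J$, and $x_{k,i}=0$ otherwise. The inequality $\mathcal E(\hat\jmath)\le\mathcal E(j')$ implies
\begin{equation}\label{eq:peierls}
\Xi(I,d)=\sum_{k\in I}(x_{k,d_k}-1)+3\beta S_I(j^*)-\frac\beta2S_I(d)+4\beta\varrho^2\ge0 .
\end{equation}

\paragraph{Step 2: Summation over deviations.}
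Now regard $I$ and $d\colon\bar I\to\Z^3$ as deterministic, with $|I|=n$ and $|d_k|>\varrho$ on $I$. By convexity and Lemma~\ref{lem:local}, for $k\in I$,
\[
\E\big[e^{2\vartheta x_{k,d_k}}\,\big|\,\F_k\big]\le1+\tfrac12e^{4\vartheta}\,\E[x_{k,d_k}\,|\,\F_k]\le2 .
\]
Since $6\vartheta\beta=3/8$, the Markov property gives $\E[e^{6\vartheta\beta S_I(j^*)}]\le C_0^{n+1}$. Successive conditioning and the Cauchy--Schwarz inequality thus yield
\[
\Prob(\Xi(I,d)\ge0)\le\E\big[e^{\vartheta\Xi(I,d)}\big]\lesssim\big(\sqrt{2C_0}\,e^{-\vartheta}\big)^n\,e^{-S_I(d)/32}.
\]
If $\bar I\neq I$, the deviations arising in step 1 satisfy $|d_k|\le\varrho$ at the indices in $\bar I\setminus I$. Summing over the value at one such index and over the increments of $d$, we get
\[
\sum_de^{|d_{k_0}|-S_I(d)/32}\le(2\varrho+1)^3e^\varrho\,C_1^{n+1}.
\]
If $\bar I=I$, then $n=N$, and the same bound holds with $\varrho$ replaced by $\operatorname{diam}\J\le C\sqrt N$. At most $n$ intervals of length $n$ contain $k_0$, and $\sqrt{2C_0}\,C_1e^{-\vartheta}\le1/2$. Hence \eqref{eq:peierls} gives
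\[
\E\big[e^{|\hat\jmath_{k_0}-j^*_{k_0}|}\one_{\Omega_D}\big]\lesssim1+\sum_{n\ge1}n2^{-n}+N^{3/2}e^{C\sqrt N}2^{-N}\lesssim1 .
\]
The oscillation of $\gamma$ on an interval of length $r^2$ has fourth moment $O(r^4)$. Therefore $\E[|\hat\gamma_t-\gamma_t|^4\one_{\Omega_D}]\lesssim r^4$ for all $t$. The density $\mathrm d\Pi/\mathrm d\Wiener_D$ is square integrable and vanishes outside $\Omega_D$, so the first claim follows from the Cauchy--Schwarz inequality.

\paragraph{Step 3: Detection.}
Under pure scatter we have $\E[e^{\vartheta\varphi_{k,j}}\,|\,\F_k]\le2$, and so
\[
\Prob(\min\mathcal E\le-N/2)\le e^{-\vartheta N/2}\sum_{j\in\J^N}\E\big[e^{-\vartheta\mathcal E(j)}\big]\le|\J|\,\big(2C_1e^{-\vartheta/2}\big)^N\lesssim N^{3/2}2^{-N}.
\]
Under $\Wiener_D$, the same exponential moments as in step 2 give
\[
\Prob\big(\Omega_D\cap\{\mathcal E(j^*)>-N/2\}\big)\le e^{-\vartheta N/2}\,\E\big[e^{\vartheta(N+\mathcal E(j^*))}\one_{\Omega_D}\big]\le\big(\sqrt{2C_0}\,e^{-\vartheta/2}\big)^N\le2^{-N}.
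\]
We pass to $\Pi$ as before.
\end{proof}

\section{The sharp threshold}\label{sec:main}
We collect the results, now for general $\sigma$. In the following theorem the constants $c,C$ may depend on $\Pi$ and on the fixed quantities $\sigma,T,D,R$, but not on the setting.

\begin{theorem}[Sharp threshold for cell tracking]\label{thm:main}
There is a universal constant $\Theta_c$ with $1\le\Theta_c<1.015$ such that the following holds. Consider the model of Section~\ref{sec:model}, with $\gamma$ drawn from an admissible prior $\Pi$ and $\Theta$ given by \eqref{eq:Theta}.
\begin{enumerate}[label=(\alph*)]
\item\label{it:impossible} There is $c>0$ such that every reconstruction in every setting with $\Theta\le\Theta_c$ satisfies
\[
\E\int_0^T\mathbb W_2^2(\hat\rho_t,\delta_{\gamma_t})\dd t\ge c .
\]
Along every sequence of such settings, $\ML^\Pi$ and $\ML^0$ are mutually contiguous. In particular, no test for the presence of the cell has both error probabilities tending to zero.

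\item\label{it:possible} For every $\Theta_0>\Theta_c$ there is $C>0$ such that every setting with $\Theta\ge\Theta_0$ admits a reconstruction, not depending on $\Pi$, with
\[
\sup_{t\in[0,T]}\E\big[\mathbb W_2^2(\hat\rho_t,\delta_{\gamma_t})\big]\le C\ell^2,\qquad
\ell^2=\frac{\sigma^2}a+\varepsilon^2+h^2+\sigma^2\Delta T .
\]
It also admits a test for the presence of the cell with both error probabilities at most $Ce^{-1/(C\ell^2)}$.

\item\label{it:optimal} There is $c>0$ such that every reconstruction in every setting with $aT\ge1$ satisfies
\[
\E\int_0^T\mathbb W_2^2(\hat\rho_t,\delta_{\gamma_t})\dd t\ge c\,\frac{\sigma^2}a .
\]
Thus, for $aT\ge1$, the rate in \ref{it:possible} is optimal whenever $\varepsilon^2+h^2+\sigma^2\Delta T\lesssim\sigma^2/a$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\sigma=1$. Suppose that $\kappa$ has a local test. By Theorem~\ref{thm:tracking}, $\ML^\Pi$ and $\ML^0$ become singular along settings with coupling $\kappa$ and $\ell\to0$. By Corollary~\ref{cor:hidden}, $\kappa$ is then not hidden. Together with Lemma~\ref{lem:test}, this shows that the visible couplings are exactly those with a local test, and that they form an open set. By Lemma~\ref{lem:dichotomy}, Lemma~\ref{lem:hardy} and Theorem~\ref{thm:visible}, this set is an interval $(\kappa_c,\infty)$ with $1\le4\kappa_c^2<1.015$. Put $\Theta_c=4\kappa_c^2$.

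Since $\kappa_c$ itself is hidden, \ref{it:impossible} is Corollary~\ref{cor:hidden}. For \ref{it:possible}, add independent simulated scatter to the data until $\Theta=\Theta_0$. This does not change $\ell$, and Theorem~\ref{thm:tracking} applies with $\hat\rho_t=\delta_{\hat\gamma_t}$. For $\ell>\ell_0$ the claims are trivial after enlarging $C$.

For \ref{it:optimal}, we may assume that $\hat\rho_t$ is supported in $D$, since projecting onto $D$ does not increase the error. Its barycentre $\hat x_t$ satisfies $|\hat x_t-\gamma_t|\le\mathbb W_2(\hat\rho_t,\delta_{\gamma_t})$. Fix $t\in[T/4,3T/4]$ and $\eta\in(0,1/4)$, and first draw $\gamma$ from $\Wiener_D$. The emission times of true coincidences form a Poisson process of rate $a$ independent of $\gamma$, if we include emissions whose line misses the scanner. With probability at least $1-2\eta$, none lies in $(t-\eta/a,t+\eta/a)$. Condition on this event, on the data and on the path outside this interval. Then $\gamma_t$ is Gaussian with variance $\eta/(2a)$ in each coordinate. Therefore
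\[
\Prob\big(|\hat x_t-\gamma_t|\le\eta/\sqrt a\big)\le2\eta+C\eta^{3/2}.
\]
By the Cauchy--Schwarz inequality, the same event has probability at most $1/2$ under $\Pi$ if $\eta$ is a sufficiently small constant. Integration over $t$ concludes the proof.
\end{proof}

\begin{remark}[Count rate and scatter fraction]
In the notation of \cite{MW}, $\Theta=2q(p^{\mathrm d})^2R^2/(p^{\mathrm s}\sigma^2)$. A fixed scatter fraction gives $\Theta\to\infty$ as $q\to\infty$, and the optimal mean squared error at sufficient resolution is then of order $1/q$. If $p^{\mathrm s}$ stays bounded away from zero, consistent reconstruction remains possible as long as $p^{\mathrm d}$ exceeds a suitable multiple of $q^{-1/2}$ and $\varepsilon,h,\Delta T\to0$. At or below the critical multiple, no improvement of the resolution restores it.
\end{remark}

\begin{remark}[Limitations]
We do not determine whether $\Theta_c=1$. For $4\kappa^2$ slightly above $1$, the proof of Theorem~\ref{thm:visible} fails only in step 4, for values of $p^*$ close to $2$. The local test in \eqref{eq:functional} comes from a separation argument and is not explicit, and we have no estimate of the constant in \ref{it:possible} as $\Theta_0\to\Theta_c$. Parts \ref{it:impossible} and \ref{it:optimal} apply to the normalized minimizers of the likelihood functional in \cite{SSW,MW}, but we do not claim that those minimizers attain \ref{it:possible}. Several cells, other scanner shapes and inhomogeneous scatter are not treated.
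\end{remark}

\begin{thebibliography}{99}

\bibitem{LKP}
K.~S. Lee, T.~J. Kim, and G.~Pratx.
\newblock Single-cell tracking with PET using a novel trajectory reconstruction algorithm.
\newblock {\em IEEE Trans. Med. Imaging}, 34(4):994--1003, 2015.

\bibitem{SSW}
B.~Schmitzer, K.~P. Sch\"afers, and B.~Wirth.
\newblock Dynamic cell imaging in PET with optimal transport regularization.
\newblock {\em IEEE Trans. Med. Imaging}, 39(5):1626--1635, 2020.

\bibitem{MSW}
M.~Mauritz, B.~Schmitzer, and B.~Wirth.
\newblock A Bayesian model for dynamic mass reconstruction from PET listmode data.
\newblock arXiv:2311.17784, 2023.

\bibitem{MW}
M.~Mauritz and B.~Wirth.
\newblock Convergence of Poisson point processes and of optimal transport regularization with application in variational analysis of PET reconstruction.
\newblock {\em Inverse Problems}, 41:035002, 2025. arXiv:2407.17135.

\bibitem{ADHKK}
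M.~Allmaras, D.~Darrow, Y.~Hristova, G.~Kanschat, and P.~Kuchment.
\newblock Detecting small low emission radiating sources.
\newblock arXiv:1012.3373, 2010.

\bibitem{ACHZ}
E.~Arias-Castro, E.~J. Cand\`es, H.~Helgason, and O.~Zeitouni.
\newblock Searching for a trail of evidence in a maze.
\newblock {\em Ann. Statist.}, 36(4):1726--1757, 2008.

\bibitem{KL}
S.~W.~P. Kim and A.~Lamacraft.
\newblock The planted directed polymer: inferring a random walk from noisy images.
\newblock Preprint, 2024.

\bibitem{MN}
E.~McCulloch and A.~Nahum.
\newblock Bayesian tracking of a diffusing target in two and three dimensions.
\newblock arXiv:2609.00144, 2026.

\bibitem{Lacoin}
H.~Lacoin.
\newblock Influence of spatial correlation for directed polymers.
\newblock {\em Ann. Probab.}, 39(1):139--175, 2011.

\bibitem{MT}
C.~Mueller and R.~Tribe.
\newblock A singular parabolic Anderson model.
\newblock {\em Electron. J. Probab.}, 9:98--144, 2004.

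\bibitem{DHL}
A.~Dunlap, M.~Hairer, and X.-M. Li.
\newblock A critical stochastic heat equation with long-range noise.
\newblock arXiv:2509.23790, 2025.

\bibitem{JL}
S.~Junk and H.~Lacoin.
\newblock Strong disorder and very strong disorder are equivalent for directed polymers.
\newblock arXiv:2402.02562, 2024.

\bibitem{Kahane}
J.-P. Kahane.
\newblock Sur le chaos multiplicatif.
\newblock {\em Ann. Sci. Math. Qu\'ebec}, 9(2):105--150, 1985.

\bibitem{Shamov}
A.~Shamov.
\newblock On Gaussian multiplicative chaos.
\newblock {\em J. Funct. Anal.}, 270(9):3224--3261, 2016.

\bibitem{HOLT}
M.~Hoffmann-Ostenhof, T.~Hoffmann-Ostenhof, A.~Laptev, and J.~Tidblom.
\newblock Many-particle Hardy inequalities.
\newblock {\em J. Lond. Math. Soc. (2)}, 77(1):99--114, 2008.

\bibitem{Junk}
S.~Junk.
\newblock Fluctuations of partition functions of directed polymers in weak disorder beyond the $L^2$-phase.
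\newblock arXiv:2202.02907, 2022.

\bibitem{Bogachev}
V.~I. Bogachev.
\newblock {\em Gaussian measures}.
\newblock American Mathematical Society, Providence, 1998.

\bibitem{Kunita}
H.~Kunita.
\newblock {\em Stochastic flows and stochastic differential equations}.
\newblock Cambridge University Press, Cambridge, 1990.

\end{thebibliography}
\end{document}
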